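# Symmetric Exponential Charts on Closed Manifolds: The Reach of the Riemannian Normal Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Normal law of [Pennec, 2004] is a Gaussian truncated to the domain of the exponential chart at its mean. Its derivation supposes that this domain is symmetric about the origin. We ask which smooth closed Riemannian manifolds have this symmetry at every point.

In any dimension, we show that it holds if and only if the cut time is constant along each geodesic, and that it forces the centre of the fundamental group to have finite index. On many manifolds, therefore, no metric can provide it.

For closed surfaces we obtain the complete list: flat tori, round projective planes, and the spheres of revolution that have an equatorial reflection, no geodesic parallel besides the equator, and a non-increasing half-period function. Rotational symmetry is part of the conclusion, and neither analyticity nor a curvature condition is assumed. The non-round spheres of the list satisfy the hypothesis everywhere, yet the centre of the truncated Gaussian is in general not a mean.

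**Key-words:** Riemannian geometry, Normal law, cut locus, surfaces of revolution, rigidity.

## 1 Introduction

Among the densities on $\mathbb R^n$ with zero mean and a given covariance, the least informative one is found with Lagrange multipliers. It has the form
$$\rho(u)=k\exp\left(-\beta^{\mathrm T}u-\tfrac12u^{\mathrm T}\Gamma u\right).$$
Since $u\mapsto-u$ preserves both the space and its measure, the mean constraint is met with $\beta=0$, which gives the Gaussian.

[Pennec, 2004, Theorem 3] carries this computation over to a Riemannian manifold by working in the exponential chart at the mean $p$. The space $\mathbb R^n$ is replaced by the domain $\mathcal D(p)$ bounded by the tangential cut locus, and $\beta$ is discarded under the hypothesis $\mathcal D(p)=-\mathcal D(p)$. A statistical model needs this at every point, because the mean is unknown. The hypothesis holds on symmetric spaces, and the final discussion of that report treats it as a general feature of the chart.

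The question addressed here is how far the hypothesis really extends. The rest of this section collects the known facts that we use. Section 2 characterizes the symmetry in any dimension and derives a topological obstruction. Section 3 states our main result, the classification of closed surfaces (Theorem 4), and proves it for the torus and the projective plane. Section 4 treats the sphere.

### 1.1 Cut time and minimizing geodesics

Throughout, $\mathcal M$ is a closed connected $C^\infty$ Riemannian manifold of dimension at least 2, with unit tangent bundle $U\mathcal M$. The geodesic $\gamma_v$ with unit initial velocity $v$ minimizes up to its *cut time* $c(v)$, and
$$\mathcal D(p)=\{tv:\ v\in U_p\mathcal M,\ 0\le t<c(v)\}.$$
We write $C(p)$ for the cut locus. For $p\ne q$, let $V(p,q)\subset U_p\mathcal M$ be the set of initial velocities of minimizing geodesics from $p$ to $q$. For $v\in V(p,q)$, let $v'$ be the velocity on arrival at $q$.

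The following facts are classical [Klingenberg, 1982, Bishop, 1977, Cannarsa and Sinestrari, 2004].

- The function $c$ is continuous, and $c(-\dot\gamma_v(c(v)))=c(v)$. No conjugate point precedes the cut point. A cut point is conjugate or is reached by several minimizing geodesics.
- The set $C(p)$ is a connected deformation retract of $\mathcal M\setminus\{p\}$. The points reached by several minimizing geodesics are dense in it.
- A nearest point of $C(p)$ is conjugate to $p$ along a minimizing geodesic, or is reached by two minimizing geodesics with $v'=-w'$ (Klingenberg's lemma).
- Off the diagonal, the distance is locally semiconcave. Its superdifferential at $(p,q)$ is the convex hull of the pairs $(-v,v')$. The derivative of $\mathrm{dist}(p,\cdot)$ at $q$ in the direction $e$ is $\min_v\langle v',e\rangle$.

### 1.2 Two rigidity theorems

**Green's theorem** ([Green, 1963], see [Besse, 1978, chap. 5]). *A closed surface on which $c$ is constant is a round sphere or a round projective plane.*

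A compact surface $B$ with boundary is *simple* if its boundary is strictly convex and the exponential map at each point, taken up to the exit time, is a diffeomorphism onto $B$. Its maximal geodesics are called *chords*.

**Tensor tomography** ([Sharafutdinov, 2007], [Paternain et al., 2013, Theorem 1.1]). *Let $h$ be a smooth symmetric 2-tensor on a simple surface. If $\int h(\dot\gamma,\dot\gamma)\,dt=0$ on every chord, then $h(u,u)=\langle\nabla_uW,u\rangle$ for a smooth vector field $W$ vanishing on the boundary.*

## 2 Symmetric domains on a closed Riemannian manifold

**Definition 1 (Cut-symmetric manifold)**
*The manifold is cut-symmetric if $\mathcal D(p)=-\mathcal D(p)$ for all $p$, that is, if $c(-v)=c(v)$ on $U\mathcal M$.*

### 2.1 What the Normal law requires

Let $\Theta_p(u)\,du$ be the Riemannian measure in the exponential chart at $p$. For a positive definite $\Gamma$, the law $N_{(p,\Gamma)}$ is proportional to $\exp(-u^{\mathrm T}\Gamma u/2)\,\Theta_p(u)\,du$ on $\mathcal D(p)$. We call it *centred* if $\mathbf E[u]=0$. By [Pennec, 2004, Theorem 2], this is necessary for $p$ to be a Karcher mean, that is, a local minimum of the variance.

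**Theorem 1 (Centring of the Normal law)**
*The law $N_{(p,\Gamma)}$ is centred for all $\Gamma$ if and only if $\mathcal D(p)$ is symmetric and $\Theta_p$ is even on it. Otherwise, centring fails for an open dense set of matrices $\Gamma$.*

**Proof:** Sufficiency is clear. The integral $\int_{\mathcal D(p)}u\,e^{-u^{\mathrm T}\Gamma u/2}\,\Theta_p\,du$ is analytic in $\Gamma$, so it vanishes either identically or on a closed nowhere dense set. In the first case, its derivatives at $\Gamma=\mathrm{Id}$ show that all moments of odd degree of $\mathbf 1_{\mathcal D(p)}e^{-\|u\|^2/2}\,\Theta_p\,du$ vanish. This measure has compact support, so it is even. Both conclusions follow because $\Theta_p>0$ on $\mathcal D(p)$. ■

Evenness of $\Theta_p$ near the origin, for all $p$, is the local condition of [D'Atri and Nickerson, 1969]. The symmetry of the domain is a global condition, and we now study it on its own.

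### 2.2 Characterizing the symmetry

**Theorem 2 (Equivalent forms of the symmetry)**
*The following properties are equivalent.*

*(a) The manifold is cut-symmetric.*

*(b) The cut time $c(\dot\gamma(t))$ is constant along every geodesic $\gamma$.*

*(c) For all $p\neq q$ and $v,w\in V(p,q)$, we have $\langle v',w'\rangle=\langle v,w\rangle$.*

*(d) Let $p\ne q$, and let $(u,u')$ be a convex combination of pairs $(v,v')$ with $v\in V(p,q)$. Put $p_t=\exp_p(tu)$ and $q_t=\exp_q(tu')$. Then for all real $t$, we have $\mathrm{dist}(p_t,q_t)=\mathrm{dist}(p,q)$, and $(\dot p_t,\dot q_t)$ is a convex combination of pairs $(w,w')$ with $w\in V(p_t,q_t)$.*

**Proof:** Assume (a). Along a geodesic, write $c(s)=c(\dot\gamma(s))$ and $\phi(s)=s+c(s)$. The map $\phi$ is non-decreasing, since subarcs of minimizing arcs minimize. We have $c(-\dot\gamma(\phi(s)))=c(s)$, hence $c(\phi(s))=c(s)$, and the iterates are $\phi^j(s)=s+jc(s)$. For $s_1<s_2$, letting $j\to\infty$ in $\phi^j(s_1)\le\phi^j(s_2)$ gives $c(s_1)\le c(s_2)$. Reversing the geodesic gives equality, which is (b).

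Assume (b) and let $r=\mathrm{dist}(p,q)$. The function $\mathrm{dist}(\gamma_v(t),\gamma_v(t+r))$ is constant. It has the supergradient $\langle v',w'\rangle-\langle v,w\rangle$ at $t=0$, which gives (c).

The implication from (c) to (d) is proved in Appendix A.

Finally, apply (d) with $u=v$ and $q=\gamma_v(c(v))$. We get $c(\dot\gamma_v(t))\ge c(v)$ for all $t$ and all $v$, which gives (b). Then $c(-v)=c(-\dot\gamma_v(c(v)))=c(v)$, which is (a). ■

Geodesics with property (b) are called *equioptimal* in control theory. [Podobryaev, 2022] notes that homogeneous geodesics are equioptimal, and reports Sachkov's observation of this property in the sub-Riemannian problems that have been fully solved.

### 2.3 A topological obstruction

A *Clifford translation* is an isometry that moves all points by the same distance.

**Theorem 3 (Fundamental group)**
*If $\mathcal M$ is cut-symmetric, the deck group $G$ of its universal cover is generated by Clifford translations. Hence the centre of $G$ has finite index, and $G$ is abelian if it is torsion-free.*

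**Proof:** Let $G_0$ be the normal subgroup generated by the Clifford translations in $G$, and suppose $G_0\ne G$. By compactness of $\mathcal M$, the quantity $\mathrm{dist}(x,gx)$ attains a minimum $2r$ over all $x$ in the cover and all $g\notin G_0$. Fix a minimizing $g$. We show that the non-empty closed set $E=\{x:\mathrm{dist}(x,gx)=2r\}$ is open.

Let $x\in E$, and let $z$ be the midpoint of a minimizing geodesic from $x$ to $gx$. Suppose that $\mathrm{dist}(hx,z)\le r$ for some $h\ne1,g$. Then $\mathrm{dist}(x,hx)<2r$, because equality would make the path through $z$ an unbroken geodesic ending at $gx$. Likewise $\mathrm{dist}(gx,hx)<2r$. Thus $h$ and $g^{-1}h$ both lie in $G_0$, which is impossible.

By compactness, for $y$ near $x$, the points of the orbit of $y$ nearest to any midpoint of $y$ and $gy$ are still $y$ and $gy$. The two halves of the geodesic, run towards the midpoint, therefore project to minimizing geodesics with $v'=-w'$. By (c), $v=-w$. So the Lipschitz function $\mathrm{dist}(y,gy)$ has the supergradient $-v-w=0$ at every $y$ near $x$, and it is constant there.

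Hence $E$ is the whole cover and $g$ is a Clifford translation, a contradiction.

The group $G$ is finitely generated, so finitely many Clifford translations generate it. Each has a finite conjugacy class, since its conjugates move a given point by the same distance. The intersection of their centralizers, which is the centre, thus has finite index. By Schur's theorem the commutator subgroup is then finite, which gives the last claim. ■

On the Klein bottle, or on any closed manifold that admits a negatively curved metric, *every* metric therefore has a non-empty open set of points with an asymmetric domain. By Theorem 1, the Normal law at such a point is not centred for generic $\Gamma$.

## 3 The case of closed surfaces

### 3.1 The classification

Consider a smooth sphere of revolution
$$dx^2+m(x)^2d\theta^2,\qquad |x|\le L,\quad\theta\in\mathbb R/2\pi\mathbb Z,$$
where $m$ is even and $m'<0$ on $(0,L]$. Along a unit speed geodesic, the Clairaut constant $\nu=m^2\dot\theta$ is conserved and $\dot x^2=1-\nu^2/m^2$. For $0<\nu<m(0)$, the geodesic oscillates between the parallels $\pm x_\nu$, where $m(x_\nu)=\nu$. Half an oscillation takes the time $T(\nu)$ and advances $\theta$ by the *half-period function* $\varphi(\nu)$:
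$$T(\nu)=\int_{-x_\nu}^{x_\nu}\frac{m\,dx}{\sqrt{m^2-\nu^2}},\qquad \varphi(\nu)=\int_{-x_\nu}^{x_\nu}\frac{\nu\,dx}{m\sqrt{m^2-\nu^2}}.$$

**Definition 2 (Admissible sphere)**
*Such a sphere of revolution is admissible if $\varphi$ is non-increasing.*

**Theorem 4 (Classification of cut-symmetric surfaces)**
*A smooth closed connected surface is cut-symmetric if and only if it is a flat torus, a round projective plane, or an admissible sphere.*

Flat tori and round projective planes are symmetric spaces, hence cut-symmetric. Admissible spheres have been studied because their cut loci are arcs of parallels [Sinclair and Tanaka, 2007, Bonnard et al., 2009]. They include the round sphere and the oblate ellipsoids of revolution. The sufficiency part of Theorem 4 is essentially contained in these works, and Appendix B gives a short proof. Our contribution is the necessity, which starts from an arbitrary smooth metric.

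**Example with elliptic domains.** The following metrics belong to a family considered in [Bonnard et al., 2009]. For $0<\lambda<1$ and $L=\pi/2$, take
$$m(x)=\frac{\cos x}{\sqrt{1-\lambda\cos^2x}}.$$
Then $\dot x^2=1+\lambda\nu^2-\nu^2/\cos^2x$ and $\dot\theta=\nu/\cos^2x-\lambda\nu$. This is the motion on a great circle at speed $\sqrt{1+\lambda\nu^2}$, composed with a uniform rotation. Hence $T=\pi/\sqrt{1+\lambda\nu^2}$, and $\varphi=\pi-\lambda\nu T$ is decreasing. By Appendix B, each domain is the interior of an ellipse:
$$\mathcal D(p)=\{u:\ \|u\|^2+\lambda\langle u,\partial_\theta\rangle^2<\pi^2\}.$$
The Gaussian curvature $K$ equals $1/(1-\lambda)$ on the equator and $1-3\lambda$ at the poles.

**Corollary 1 (The Normal law on closed surfaces)**
*The laws $N_{(p,\Gamma)}$ are centred for all $p$ and $\Gamma$ exactly on flat tori, round projective planes and round spheres. On any other admissible sphere, every domain is symmetric, but centring fails for generic $\Gamma$ at each point where $dK\ne0$.*

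**Proof:** The Jacobi equation gives
$$\Theta_p(u)=1-\tfrac16K\|u\|^2-\tfrac1{12}dK(u)\|u\|^2+O(\|u\|^4).$$
So $\Theta_p$ is not even when $dK(p)\neq0$, whereas it is even in constant curvature. Apply Theorems 1 and 4. ■

For $\Gamma=\sigma^{-2}\mathrm{Id}$, this expansion gives $\mathbf E[u]=-\frac13\sigma^4\,\mathrm{grad}\,K+O(\sigma^5)$. Theorem 3 of [Pennec, 2004] thus needs an additional hypothesis on the volume density.

We now prove the necessity in Theorem 4. From here to the end of Section 4, $\mathcal M$ is a cut-symmetric surface. By Theorem 3, it is a sphere, a torus or a projective plane.

### 3.2 Comparing the metric at a point and at its cut points

In this subsection, $\mathcal M$ is orientable. A pair $(p,q)$ is *opposed* if $V(p,q)=\{v,-v\}$. It is *spanning* if $V(p,q)$ contains two independent vectors. By (c), a spanning pair determines a linear isometry $A:T_p\mathcal M\to T_q\mathcal M$ with $Av=v'$ for all $v\in V(p,q)$.

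We call a linear isometry $A:T_p\mathcal M\to T_q\mathcal M$ *osculating* if $\Phi=\exp_q\circ A\circ\log_p$ preserves the metric to infinite order at $p$. This is a closed condition on $(p,q,A)$.

**Lemma 1** *Each $p$ belongs to finitely many opposed pairs. If $c$ is constant on $U_p\mathcal M$, then $C(p)$ is a point.*

**Proof:** An opposed pair gives a closed geodesic through $p$, made of two minimizing arcs that end at a cut point. Two such geodesics meet only at $p$, and do so transversally. On an orientable surface, self-intersection numbers vanish modulo 2. These geodesics therefore have distinct classes in the finite group $H_1(\mathcal M;\mathbb Z/2)$.

Suppose that $c=r$ on $U_p\mathcal M$ and that the curve $v\mapsto\exp_p(rv)$ is not constant. Along a regular piece of it, $\mathrm{dist}(p,\cdot)$ is constant, so all arrival velocities are normal to it. The distance is also maximal there, so both normals occur. By (c), we obtain infinitely many opposed pairs, a contradiction. ■

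**Lemma 2** *If $(p,q)$ is spanning and $V(p,q)\ne U_p\mathcal M$, then $A$ is osculating.*

**Proof:** Write $V=V(p,q)$. Let $W$ be the open set of unit vectors $u$, interior to the convex cone generated by $V$, such that $u$ and $-u$ are not both in $V$. This set is non-empty. If the cone is the whole plane, any $u\notin V$ will do. Otherwise, any interior $u$ will do.

For $u\in W$, some multiple $su$ with $0<s<1$ lies in the convex hull of $V$. By (d), $\mathrm{dist}(z,\Phi z)$ is constant on the open sector of points $z=\gamma_u(t)$ with $u\in W$ and $t>0$ small. Moreover, $s\dot\gamma_u(t)$ lies in the convex hull of $V(z,\Phi z)$.

If $(z,\Phi z)$ were not spanning, its pairs $(w,w')$ would therefore be exactly $\pm(\dot\gamma_u(t),\dot\gamma_{Au}(t))$. Applying (d) to each of them and returning to $(p,q)$, we would find $\pm u\in V$. This is excluded, so $(z,\Phi z)$ is spanning.

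Since $\mathrm{dist}(z,\Phi z)$ is constant on the sector, we have $\langle w',d\Phi\,e\rangle=\langle w,e\rangle$ for all $w\in V(z,\Phi z)$ and all $e$. So $d\Phi_z$ is the isometry $w\mapsto w'$. Thus $\Phi$ preserves the metric on an open set whose closure contains $p$. ■

**Lemma 3** *On the sphere, the isometry $A$ of a spanning pair reverses the orientation.*

**Proof:** Three arcs from $p$ to $q$ with disjoint interiors have opposite cyclic orders at their two ends. This settles the case of three or more minimizing geodesics.

Let $V(p,q)=\{v,w\}$, with angle $\alpha\in(0,\pi)$. The two geodesics bound a disc with angle $\alpha$ at $p$. If $A$ preserved the orientation, the angle of this disc at $q$ would be $2\pi-\alpha$. The derivative of $\mathrm{dist}(p,\cdot)$ along the inner bisector at $q$ would be $\cos(\alpha/2)>0$.

The maximum of $\mathrm{dist}(p,\cdot)$ on the disc would then be attained at an interior point $z$. There, $0$ is a convex combination of arrival velocities, and hence, by (c), of vectors of $V(p,z)$. But the minimizing geodesics from $p$ to $z$ cannot cross the boundary of the disc, so they start in a sector of angle $\alpha<\pi$. This is a contradiction. ■

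**Theorem 5 (The metric repeats at the cut point)**
*On an orientable cut-symmetric surface, every $v\in U\mathcal M$ admits an osculating isometry $A$ with $Av=\dot\gamma_v(c(v))$. On the sphere, it can be chosen to reverse the orientation.*

**Proof:** Let $p$ be the base point of $v$ and $q$ its cut point. Suppose first that $C(p)$ is not a point. Then it has no isolated point, and by Lemma 1 the points forming a spanning pair with $p$ are dense in it.

If $(p,q)$ is spanning, Lemmas 2 and 3 apply. Otherwise $V(p,q)\subset\{\pm v\}$. Take spanning pairs $(p,q_j)$ with $q_j\to q$. Along a subsequence, their isometries converge, and chosen vectors $v_j\in V(p,q_j)$ converge in $V(p,q)$. The limit isometry maps $v$ to $v'$, using (c) if $v_j\to-v$. A second limit extends the result to the closure of the set of such points $p$.

On the remaining open set, $C(z)$ is a single point $\sigma(z)$. By (b), $\sigma(\gamma_v(t))=\gamma_v(t+c(v))$ for small $t$. So $\sigma$ coincides with $\Phi$ near $p$, and $d\sigma_p=A$. This holds at every point of the open set, so $\sigma$ is a local isometry. Lemma 3 gives its orientation. ■

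### 3.3 The torus

Suppose that $dK(p)\ne0$. By Theorem 5, the compact connected set $C(p)$ lies in the one-dimensional manifold $\{K=K(p),\ dK\ne0\}$. It is therefore a point, an arc or a circle. None of these is a deformation retract of a punctured torus. Hence $K$ is constant and the torus is flat.

### 3.4 The projective plane

By Theorem 3, the deck involution moves all points by the same distance $2r$. Let $S$ be the non-empty compact set of unit vectors $v$ for which $\gamma_v|_{[0,2r]}$ is a non-contractible loop. We show that $S$ is open and that $c=r$ on it. Then $S=U\mathcal M$, and Green's theorem concludes.

Such a loop lifts to a minimizing geodesic. Its midpoint is therefore reached by exactly two minimizing geodesics, the two halves, and is conjugate along neither. So $c=r$ on $S$. By (c) the loop closes smoothly, so $S$ is invariant under the geodesic flow and under $v\mapsto-v$.

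For $v$ near $S$, the cut point is still non-conjugate. It is reached by exactly two minimizing geodesics, with initial velocities $v$ and some $w$ close to $-v$. Equating their lengths, the implicit function theorem shows that $c$ is smooth near $S$. Let $n$ be a parallel unit normal along $\gamma_v$. A Jacobi field $Jn$ represents a tangent vector to $U\mathcal M$, and the first variation of length along $\gamma_w$ gives
$$(1-\langle v',w'\rangle)\,dc(J)=J(c)\,\langle n(c),w'\rangle-J(0)\,\langle n(0),w\rangle.\tag{1}$$

Suppose that $v$ is very close to $S$ and that $w\ne-v$. The isometry $A$ given by (c) satisfies $An(0)=\epsilon\,n(c)$ with $\epsilon=\pm1$. The loop formed by the two geodesics reverses the orientation, so $\epsilon$ takes opposite values for $v$ and $w$. Exchanging them if necessary, we assume $\epsilon=-1$. By (1), $dc(J)$ is then a non-zero multiple of $J(c)+J(0)$. This linear form is non-zero because the cut point is not conjugate.

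By (b), the form $dc$ on Jacobi fields does not depend on the starting point along $\gamma_v$. Apply (1) at $\dot\gamma_v(t)$ for $0\le t\le c$, a range in which we remain near $S$. Since $dc\neq0$, the two initial velocities never become opposite, and $\epsilon=-1$ by continuity.

A non-zero $J\in\ker dc$ therefore satisfies $J(t+c)=-J(t)$ on $[0,c]$. It vanishes at some $t_0\in[0,c]$ and at $t_0+c$. This is a conjugate cut point near $S$, which is impossible.

Hence $w=-v$ near $S$, and $w'=-v'$ by (c). So $\gamma_v$ is a non-contractible closed geodesic of length $2c(v)$, and (1) and (b) give $dc=0$. Thus $c=r$ near $S$, and $S$ is open.

## 4 The case of the sphere

We may assume that $K$ is not constant. We first find a geodesic at which the cut time has a non-zero derivative. Deforming it sweeps out a band of revolution. Tensor tomography then extends the rotations to a polar cap, and Theorem 5 extends them to the whole sphere.

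### 4.1 Differentiating the cut time

Let $f$ be either $K$ or $\|\mathrm{grad}\,K\|^2$. Along a geodesic with unit normal $n$, write $f(t)=f(\gamma(t))$ and $f_n(t)=df(n(t))$. Theorem 5 and (b) give
$$f(t+c)=f(t),\qquad f_n(t+c)=-f_n(t).\tag{2}$$

Let $\Omega\subset U\mathcal M$ be the open set of vectors along whose geodesic $K$ is not constant. The function $c$ is smooth on $\Omega$. Indeed, it is continuous, and the implicit function theorem applies to $K(t+c)=K(t)$ at a time where $\dot K\ne0$. Differentiating the first identity of (2) along a Jacobi field $Jn$, we obtain on $\Omega$
$$\dot f(t)\,dc(J)=f_n(t)\,\big(J(t)+J(t+c)\big).\tag{3}$$

**Lemma 4** *The open set $\Omega'=\{v\in\Omega:\ dc_v\ne0\}$ is not empty.*

**Proof:** Otherwise $c(\Omega)$ is countable. Let $i(p)=\min_{U_p\mathcal M}c$.

If $dK(p)\ne0$, all directions at $p$ except at most two belong to $\Omega$. So $c$ is constant on $U_p\mathcal M$, and $i(p)\in c(\Omega)$.

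If $dK(p)=0$, Klingenberg's lemma and (c) leave three possibilities: $i(p)$ belongs to $c(\Omega)$, equals $\pi/\sqrt{K(p)}$, or is half the length of a closed geodesic. The critical values of $K$ form a null set by Sard's theorem. So do the lengths of closed geodesics, by the same theorem applied to the energy of closed geodesic polygons.

The continuous function $i$ thus has a null image, so it is a constant $r$. Take $p$ with $dK(p)\ne0$. By Lemma 1, $C(p)$ is a point $q$, and $\mathrm{dist}(p,z)+\mathrm{dist}(z,q)=r$ for all $z$. The triangle inequality then bounds the diameter by $r$, so $c\equiv r$. By Green's theorem $K$ is constant, a contradiction. ■

### 4.2 Obtaining a band of revolution

**Lemma 5** *There is a local isometry $F$ from a strip $[-a,a]\times\mathbb R$, with metric $dx^2+m(x)^2d\theta^2$, into $\mathcal M$ such that:*

*(i) $m$ is even, $m(a)=1$, and $m'<0$ on $(0,a]$;*

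*(ii) the curvature $K(x)$ of the strip is not constant;*

*(iii) the image of some geodesic with Clairaut constant $1$ has a cut time equal to its travel time from $x=-a$ to $x=a$.*

**Proof:** *A distinguished Jacobi field.* Let $v\in\Omega'$. By (2), the shift $J\mapsto J(\cdot+c)$ acts on the solutions of $\ddot J+KJ=0$. Choose $J_1$ with $dc(J_1)=1$ and put $y=J_1+J_1(\cdot+c)$. By (3), $\dot f=yf_n$.

On an interval where $\dot K\ne0$, we therefore have $K_n\ne0$ and $y=\dot K/K_n$. So $y$ is non-zero and independent of $J_1$. For every solution $J$, the identity
$$J+J(\cdot+c)=dc(J)\,y\tag{4}$$
holds on this interval by (3), hence everywhere. The shift preserves the Wronskian, while (4) shows that its determinant is $1-dc(y)$. Thus $dc(y)=0$ and $y(t+c)=-y(t)$.

*Integrating it.* The Jacobi fields $\dot\gamma-yn$ define a smooth vector field on $\Omega'$. Let $v_s$ be an integral curve. Since $dc(y)=0$ and $\dot f=yf_n$, the cut time and both functions $f(t)$ are independent of $s$. So is $K_n(t)^2=\|\mathrm{grad}\,K\|^2-\dot K^2$, and hence $K_n(t)$ by continuity. It follows that $y(t)$ is independent of $s$, and by (4) so is the form $dc$.

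Every limit point of the curve $v_s$ therefore has the same non-constant function $K(t)$ and the same non-zero form $dc$. So the curve stays in a compact subset of $\Omega'$ and is defined for all $s$.

*The strip.* The zeros of $y$ are at least $c$ apart, and $y(t+c)=-y(t)$. After shifting time and choosing the sign of $n$, we have $y(0)=y(c)=0$ and $y>0$ on $(0,c)$. The map $(t,s)\mapsto\gamma_{v_s}(t)$ pulls the metric back to
$$(dt+ds)^2+y^2ds^2=dx^2+m^2d\theta^2,$$
where
$$m=\sqrt{1+y^2},\qquad dx=\frac ym\,dt,\qquad d\theta=ds+\frac{dt}{m^2}.$$
Choose the origin of $x$ so that $0<t<c$ corresponds to $-a<x<a$. We obtain a local isometry $F$ of the open strip. It is the normal exponential map of the curve $F(0,\cdot)$, so it extends smoothly to the closed strip.

We have $m>1$ inside and $m(\pm a)=1$. Also $m'(x)=\dot y(t)$, so $m'(a)<0$. The geodesic $s=0$ has Clairaut constant $1$, and (ii) and (iii) hold.

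At $t=0$, this geodesic is tangent to the boundary and is continued by its mirror image in a meridian. Thus $K(-t)=K(t)$, and (2) gives $K(c-t)=K(t)$. Hence $y(c-t)=y(t)$ and $m$ is even.

*Monotonicity.* Suppose that the largest critical point $x_0$ of $m$ is positive. The minimum $\mu>1$ of $m$ on $[-x_0,x_0]$ is attained at a critical point $x_1$, whose parallel is a geodesic. A geodesic with Clairaut constant $\nu\in(1,\mu)$ sweeps an interval $[-x_\nu,x_\nu]$ with $x_\nu>x_0$.

Fix a small $\varepsilon>0$. If $\nu$ is close to $\mu$, this geodesic stays within $\varepsilon$ of the parallel $x_1$ for a time longer than the diameter of $\mathcal M$, and so for a full period of (2). Therefore
$$K([-x_\nu,x_\nu])\subset K([x_1-\varepsilon,x_1+\varepsilon]).\tag{5}$$
Letting $\varepsilon\to0$, we see that $K$ is constant on $[-x_0,x_0]$. Since $m''=-Km$ and $m'(\pm x_0)=0$, this constant is zero and $m$ is constant there. We may then take $x_1=0$ in (5). This shows that $K=0$, and hence that $m$ is constant, beyond $x_0$. The contradiction proves (i). ■

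We do not claim at this stage that $F$ embeds a band in $\mathcal M$, and the next step does not need it.

### 4.3 Filling a polar cap

Fix any $b\in(0,a)$ with $K'(b)\ne0$. The curves $\Lambda=F(b,\cdot)$ and $\Lambda^-=F(-b,\cdot)$ run at constant speed in the one-dimensional manifold $\{K=K(b),\ dK\ne0\}$. Along them, $\|\mathrm{grad}\,K\|$ is a positive constant. Each is therefore a compact component of this manifold, that is, a simple closed curve.

The fields $\partial_x$ and $\partial_\theta$ are well defined along each curve, being determined by $\mathrm{grad}\,K$ and the orientation. Let $B$ be the closed disc bounded by $\Lambda$ into which $\partial_x$ points. Its boundary is strictly convex because $m'(b)<0$.

**Lemma 6** *Let $v$ be a unit vector on $\Lambda$ pointing strictly into $B$, and let $\nu=\langle v,\partial_\theta\rangle$. Then $\gamma_v$ first leaves $B$ at the time*
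$$\tau(v)=c(v)-\int_{-b}^b\frac{m\,dx}{\sqrt{m^2-\nu^2}},\tag{6}$$
*and $\langle\dot\gamma_v,\partial_\theta\rangle=\nu$ at that time.*

**Proof:** The inward vectors form a connected set. By Theorem 5 and continuity, their cut points lie in a single component of $\{K=K(b),\ dK\neq0\}$. The geodesic of Lemma 5 (iii) satisfies $x(t+c)=-x(t)$, so this component is $\Lambda^-$.

The isometry of Theorem 5 preserves $\mathrm{grad}\,K$, and $K'(-b)=-K'(b)$. It therefore maps $\partial_x$ to $-\partial_x$. As it reverses the orientation, it maps $\partial_\theta$ to $\partial_\theta$. Thus $\gamma_v$ reaches $\Lambda^-$ with $\dot x<0$ and Clairaut constant $\nu$.

Lift it to the strip at that point and follow it backwards. Since $m>|\nu|$ on $[-b,b]$, it was on $\Lambda$ at time $\tau(v)$, with the same Clairaut constant.

It remains to see that $\tau(v)$ is the first exit time. Consider any connected family of inward vectors, with a continuous choice of times at which the geodesics lie on $\Lambda$. The subfamily on which the chosen time is the first exit time is open, because exits are transversal. It is also closed: first exit times are locally bounded below, and a geodesic segment in $B$ cannot touch the strictly convex boundary at an interior time.

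Apply this first to the arcs of the strip with $1\le\nu<m(b)$ that go from $x=b$ up to $x_\nu$ and back. For $\nu$ near $m(b)$ they are short chords of $B$, so all of them are chords. The case $\nu=1$ and Lemma 5 (iii) give one vector for which (6) is the first exit time. A second application, to all inward vectors, finishes the proof. ■

**The cap is simple.** By (6), the chords have bounded length and end strictly before their cut points. Over the interior of $B$, the unit vectors lying on a chord form a set that is open by transversality and closed by the length bound. Hence every unit vector lies on a chord. Up to the exit time, each exponential map is then an injective immersion. It is onto because the boundary is strictly convex.

**The cap is a disc of revolution.** Extend $\partial_\theta|_\Lambda$ to any smooth vector field $Z$ on $B$. By Lemma 6, on every chord,
$$\int\langle\nabla_{\dot\gamma}Z,\dot\gamma\rangle\,dt=\Big[\langle Z,\dot\gamma\rangle\Big]_0^{\tau}=0.$$
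Tensor tomography provides a field $W$, zero on $\Lambda$, such that $Z-W$ is a Killing field. This field is tangent to $\Lambda$ and nowhere zero on it, so it vanishes at an interior point $o$. Its flow consists of the rotations about $o$. Thus $B$ is a rotationally symmetric geodesic disc centred at $o$, of some radius $\rho$.

### 4.4 From the cap to the whole sphere

The diameters of $B$ have $\nu=0$. By (6), their cut time is $2L$, where $L=\rho+b$. Between its entry into $B$ and its cut point, such a geodesic crosses $B$ and then follows a meridian of the strip. So the function $K(t)$ is the same for all diameters during one period, and by (2) for all time.

The metric is therefore rotationally symmetric in polar coordinates at $o$. By Lemma 1, $C(o)$ is a single point, at distance $2L$, so $\mathcal M$ is a sphere of revolution. With time measured from $o$, the function $K(t)$ is even and $2L$-periodic. Hence $K(2L-t)=K(t)$, which gives the reflection in the equator $F(0,\cdot)$.

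Rescale $\theta$ to have period $2\pi$, and keep the notation $m$ for the profile on $[-L,L]$. We have $m'<0$ on $(0,b]$ by Lemma 5. This remains true up to the pole, because $B$ contains no closed geodesic.

It remains to show that $\varphi$ is non-increasing. Let $b_0=\inf\{b>0:K'(b)\ne0\}$. If $0<\nu<m(b_0)$, we can choose $b$ in Lemma 6 with $\nu<m(b)$, and (6) gives $c=T(\nu)$. So the half-oscillation that leaves a point of the equator towards $o$ is minimizing.

Take two such arcs from the same point, with $\nu_1<\nu_2$, and view them as graphs over $\theta$. The first starts above the second. If $\varphi(\nu_1)<\varphi(\nu_2)$, they would cross at an interior point of both, which minimizing arcs cannot do. So $\varphi$ is non-increasing on $(0,m(b_0))$.

If $b_0>0$, the curvature is a positive constant on $[-b_0,b_0]$, and $\varphi$ is constant on $[m(b_0),m(0))$. Since $\varphi$ is continuous, the sphere is admissible. With Appendix B, this completes the proof of Theorem 4. ■

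## 5 Discussion

The symmetry of the exponential chart is a strong constraint. On a closed manifold it can be excluded by the fundamental group alone, and on a closed surface it produces a continuous group of isometries. It does not imply homogeneity: admissible spheres, and their products with circles, give non-homogeneous examples in every dimension from two upwards.

For the Normal law, Theorem 1 shows that the hypothesis cannot be dropped if the formula is to hold for all concentration matrices. Corollary 1 shows that it is not sufficient by itself. Among closed surfaces, the linear multiplier $\beta$ can be discarded for all parameters only on flat tori, round spheres and round projective planes.

We have not treated non-compact manifolds. In higher dimensions, every manifold with constant cut time is cut-symmetric, so a full classification would have to include the Blaschke manifolds [Besse, 1978]. A narrower question is also left open. By Theorem 3, a closed aspherical cut-symmetric manifold has the homotopy type of a torus, but we have proved it flat only in dimension two.

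## References

[Besse, 1978] Besse, A. L. *Manifolds all of whose Geodesics are Closed.* Springer.

[Bishop, 1977] Bishop, R. L. Decomposition of cut loci. *Proc. Amer. Math. Soc.*, 65.

[Bonnard et al., 2009] Bonnard, B., Caillau, J.-B., Sinclair, R., and Tanaka, M. Conjugate and cut loci of a two-sphere of revolution with application to optimal control. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26.

[Cannarsa and Sinestrari, 2004] Cannarsa, P. and Sinestrari, C. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.

[D'Atri and Nickerson, 1969] D'Atri, J. E. and Nickerson, H. K. Divergence-preserving geodesic symmetries. *J. Differential Geometry*, 3.

[Green, 1963] Green, L. W. Auf Wiedersehensflächen. *Ann. of Math.*, 78.

[Klingenberg, 1982] Klingenberg, W. *Riemannian Geometry.* de Gruyter.

[Minty, 1962] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29.

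[Paternain et al., 2013] Paternain, G. P., Salo, M., and Uhlmann, G. Tensor tomography on surfaces. *Invent. Math.*, 193. arXiv:1109.0505.

[Pennec, 2004] Pennec, X. Probabilities and statistics on Riemannian manifolds: a geometric approach. Research Report 5093, INRIA.

[Podobryaev, 2022] Podobryaev, A. V. Homogeneous geodesics in sub-Riemannian geometry. arXiv:2202.09085.

[Sharafutdinov, 2007] Sharafutdinov, V. A. Variations of Dirichlet-to-Neumann map and deformation boundary rigidity of simple 2-manifolds. *J. Geom. Anal.*, 17.

[Sinclair and Tanaka, 2007] Sinclair, R. and Tanaka, M. The cut locus of a two-sphere of revolution and Toponogov's comparison theorem. *Tohoku Math. J.*, 59.

## A Equal angles give equidistant geodesics

**Goal.** We prove that (c) implies (d) in Theorem 2. Let $\mathcal L$ be the graph of the superdifferential of the distance. It is closed in the cotangent bundle of $\mathcal M\times\mathcal M$ minus the diagonal, and it consists of the covectors $(-u,u')$, with $(u,u')$ as in (d).

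By (c), the Hamiltonian $H(\xi_1,\xi_2)=(\|\xi_2\|^2-\|\xi_1\|^2)/2$ vanishes on $\mathcal L$. Its trajectory from $(-u,u')$ is $(-\dot p_t,\dot q_t)$. We must show that this trajectory stays in $\mathcal L$.

**General idea.** A Lagrangian submanifold of an energy level is invariant under the Hamiltonian flow. The change of variables of [Minty, 1962] gives $\mathcal L$ enough regularity for this classical argument.

**Local invariance.** Take a chart $z$ of $\mathcal M\times\mathcal M$, with dual coordinates $\xi$. For large $\lambda$, the function $\lambda\|z\|^2/2-\mathrm{dist}(z)$ is strongly convex on a small closed ball. Its Legendre transform $\psi$ is therefore $C^{1,1}$. The coordinates $(\eta,z)$, with $\eta=\lambda z-\xi$, are canonical, and in them $\mathcal L$ is locally the graph $z=\nabla\psi(\eta)$.

Differentiating $H(\eta,\nabla\psi(\eta))=0$ gives $H_\eta+D^2\psi\,H_z=0$ almost everywhere. Here $H_\eta$ and $H_z$ are evaluated on the graph and are Lipschitz in $\eta$, and $D^2\psi$ is bounded. The mollifications $\psi_\varepsilon$ thus satisfy, locally uniformly,
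$$H_\eta+D^2\psi_\varepsilon\,H_z=O(\varepsilon).$$
Let $\eta(t)$ solve $\dot\eta=H_z(\eta,\nabla\psi(\eta))$. Then $\frac d{dt}\nabla\psi_\varepsilon(\eta(t))=-H_\eta+O(\varepsilon)$. In the limit, $(\eta,\nabla\psi(\eta))$ solves Hamilton's equations. So $\mathcal L$ is invariant for small times of both signs.

**Conclusion.** As long as the trajectory lies in $\mathcal L$, the Lipschitz function $\mathrm{dist}(p_t,q_t)$ has the supergradient $2H=0$, so it is constant. The trajectory therefore stays away from the diagonal. Since $\mathcal L$ is closed, it remains in $\mathcal L$ for all time. ■

## B The cut time of an admissible sphere

**Goal.** Let $p=(x_0,0)$ with $0<x_0<L$. The unit vector $v$ at angle $\alpha$ from the parallel has Clairaut constant $\nu=m(x_0)\cos\alpha$. We prove that $c(v)=T(|\nu|)$, where $T(0)=2L$ and $\varphi(0)=\pi$ by continuity. This cut time is even in $v$. Reflection and continuity then give $c(-v)=c(v)$ at all points.

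At time $T$, the geodesic reaches $(-x_0,\pm\varphi(|\nu|))$, with the sign of $\nu$. The geodesics with angles $\pm\alpha$ meet there, so $c\le T$, by continuity when $\sin\alpha=0$. As $0<\varphi(m(x_0))\le\varphi(|\nu|)\le\pi$, these endpoints form a proper closed subarc $E$ of a parallel, possibly reduced to a point.

**No conjugate point occurs before $T$.** By symmetry and continuity, it suffices to treat $\nu>0$ and $\sin\alpha\neq0$. Varying $\alpha$ gives the Jacobi field with $J(0)=0$ and $\dot J(0)=1$. Differentiating the endpoint, we find
$$J(T)=-\varphi'(\nu)\,m(x_0)^2\sin^2\alpha\ge0.$$
The normal component of $\partial_\theta$ is another Jacobi field. It vanishes exactly once on $[0,T]$, at the turning point. By Sturm's separation theorem, $J$ has at most one zero in $(0,T]$. A zero before $T$ would then force $J(T)<0$, so there is none.

**Conclusion.** Let $\mathcal D'=\{tv:0\le t<T(|\nu|)\}$, which contains $\mathcal D(p)$. The map $\exp_p$ is a local diffeomorphism on $\mathcal D'$ and sends its boundary into $E$. The number of preimages in $\mathcal D'$ is therefore constant on the connected set $\mathcal M\setminus E$. It equals one at the pole $x=L$.

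If $c<T$ somewhere, the open set $\mathcal D'\setminus\overline{\mathcal D(p)}$ is non-empty. Its image is open, so it contains a point outside the null set $E\cup C(p)$. This point has a second preimage in $\mathcal D(p)$, a contradiction. Hence $c=T$. ■
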